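# Estimating the Rényi Entropy Rate under a Spectral Gap Takes Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Obremski and Skorski showed that estimating the Rényi entropy rate of order $\alpha>1$ of a $K$-state Markov chain with constant spectral gap requires $\Omega(K^{2-1/\alpha})$ samples. We prove that, when all stationary masses are at least $1/(2K)$, the sample complexity is $2^{\Theta(K)}$ for every $1<\alpha\le\infty$. The lower bound holds even if the stationary distribution is uniform and all nontrivial eigenvalues are zero. The best additive error achievable from $n$ samples is $\frac12\log(K/\log n)$, up to a lower-order term.**

**We also determine how the complexity depends on mixing. For chains that mix in $t$ steps, with $t$ between a constant and $K$, it is $2^{\Theta(t\log(2K/t))}$. Under a $t$-step Doeblin condition with fixed $t$ it is $K^{2+(t-1)(1-1/\alpha)+o(1)}$. The lower bounds use explicit chains whose spectrum is unchanged when a rare transition closes a low-entropy cycle. The upper bounds are attained by a plug-in estimator with a floor on the transition probabilities.**

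***Index Terms*—Rényi entropy, min-entropy, Markov chains, sample complexity, spectral gap**

## I. Introduction

The Rényi entropy rate measures how hard it is to guess the output of a source with memory. Its best-known cases, collision entropy and min-entropy, govern how many random bits can be extracted from the source. We ask how long a trajectory of an unknown Markov chain on $K$ states must be before this rate can be estimated.

For the Shannon entropy rate of reversible chains, Han et al. [5] showed that the answer is $\Theta(K^2/\log K)$ over a wide range of relaxation times. For Rényi entropy, Kamath and Verdú [6] gave guarantees for reversible chains in terms of the relaxation time and the smallest stationary mass. Skórski [12], motivated by min-entropy estimation, recently found the cost of learning binary sources with finite memory and bounded bias.

The closest work is that of Obremski and Skorski [10], who do not assume reversibility. Their main theorem is a lower bound of $\Omega(K^{2-1/\alpha})$ for chains with a constant eigenvalue gap. They also show that the plug-in estimator needs only $\tilde O(K^2)$ samples if every transition probability is $\Omega(1/K)$, and they ask whether it can be improved. We raise their lower bound to an exponential one and prove a matching upper bound.

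### A. Independent Samples

For comparison, Table I gives the complexity for independent samples, which is at most nearly linear in $K$.

| Order | Sample complexity | Reference |
|---|---|---|
| integer $\alpha\ge2$ | $\Theta(K^{1-1/\alpha})$ | [1] |
| non-integer $\alpha>1$ | $\Theta(K/\log K)$ | [1], [13] |
| $\alpha=\infty$ | $\Theta(K\log K)$ | [2] |

TABLE I: Independent samples, small constant additive error.

### B. Our Results and Techniques

Fix $1<\alpha\le\infty$ and put $\beta=1-1/\alpha$. An estimator observes $n$ consecutive states of a stationary chain. It has *error $\Delta$* on a class $\mathcal C$ if, for each transition matrix $M\in\mathcal C$, it is within $\Delta$ of the rate $\mathbf H_\alpha(M)$ with probability at least $2/3$. We write $n^*(\mathcal C,\Delta)$ for the least sufficient $n$, and $\Delta^*(\mathcal C,n)$ for the infimum of the achievable errors.

We consider three classes of irreducible aperiodic chains.

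- $\mathcal G_\gamma$ (spectral gap): all nontrivial eigenvalues have modulus at most $1-\gamma$, and all stationary masses are at least $1/(2K)$. The second condition excludes hardness caused merely by rare states.
- $\mathcal D_t$ (Doeblin mixing): all entries of $M^t$ are at least $1/(4K)$.
- $\mathcal E_t$ (exact mixing): all entries of $M^t$ equal $1/K$.

A chain in $\mathcal E_t$ has uniform stationary distribution and spectral gap one, so $\mathcal E_t\subseteq\mathcal D_t\cap\mathcal G_1$.

**Theorem 1** (Complexity under a Spectral Gap). *Fix $0<\gamma\le1$.*

*(a) For every fixed $\Delta>0$, we have $n^*(\mathcal G_\gamma,\Delta)=2^{\Theta(K)}$.*

*(b) There is a constant $C$ such that, for $K^C\le n\le2^K$ and $Q=K/\log n$,*
$$\tfrac12\log Q-\tfrac12\log\log(2Q)-C\ \le\ \Delta^*(\mathcal G_\gamma,n)\ \le\ \tfrac12\log Q+C.$$

*Both lower bounds hold already on $\mathcal E_K$.*

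The constant answer $\frac12\log K$ always has error at most $\frac12\log K$. By (b), $2^{K^{o(1)}}$ samples improve on this answer only by a factor $1-o(1)$.

The hard chains in part (a) are non-reversible, and they take order $K$ steps to mix despite their gap. The next theorem covers faster mixing.

**Theorem 2** (Dependence on the Mixing Time). *Fix $\Delta>0$.*

*(a) There is a constant $t_0$ such that, uniformly for $t_0\le t\le K$, both $n^*(\mathcal E_t,\Delta)$ and $n^*(\mathcal D_t,\Delta)$ are $2^{\Theta(t\log(2K/t))}$.*

*(b) If $1\le t\le K^{o(1)}$, then*
$$\log n^*(\mathcal D_t,\Delta)=(1+o(1))\,\big(2+\beta(t-1)\big)\log K.$$

*(c) If $t\le K^{o(1)}$, $t\to\infty$, and $0<c<1$ is fixed, then*
$$\log n^*\big(\mathcal D_t,\tfrac c2\log K\big)=(1+o(1))\,(1-\sqrt c)^2\,\beta t\log K.$$

The class $\mathcal D_1$ satisfies the assumptions on the chain in the plug-in bound of [10]. So (b) answers their question at the level of exponents: for no order $\alpha>1$ can the exponent $2$ be lowered.

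**Theorem 3** (Finite-Sample Entropy). *The lower bound of Theorem 2(a) also holds for estimating $\frac1N\mathbf H_\alpha(X_1,\dots,X_N)$, for every $N\ge t$. In particular, $2^{\Omega(K)}$ samples are necessary on $\mathcal E_K$ when $N\ge K$.*

| Class | Bounds in [10] | This paper |
|---|---|---|
| $\mathcal G_\gamma$, small fixed $\gamma$ | $\Omega(K^{2-1/\alpha})$ | $2^{\Theta(K)}$ |
| $\mathcal D_t$, $t_0\le t\le K$ | $\Omega(K^{2-1/\alpha})$ | $2^{\Theta(t\log(2K/t))}$ |
| $\mathcal D_t$, fixed $t$ | $\Omega(K^{2-1/\alpha})$ | $K^{2+\beta(t-1)+o(1)}$ |
| $\mathcal D_1$ | $\Omega(K^{2-1/\alpha})$, $\tilde O(K^2)$ | $K^{2+o(1)}$ |

TABLE II: Markov chains, constant additive error.

Our techniques are the following.

- Like [10], we apply Le Cam's method to a sparse perturbation. Our chain has a deterministic *lane*, which can be re-entered only by climbing a *ladder* of high-entropy layers. The perturbation adds an exponentially unlikely shortcut past the ladder. The main task is to keep both chains doubly stochastic with spectral gap one.
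- For the upper bounds, we control the range of the Perron vector of the Hadamard power of $M$. This shows how small a transition probability must be before it stops affecting the rate.

Mehta and Schulman [9] showed that doubly stochastic matrices with gap one can have polynomially small expansion, and Mehta [8] proposed Hessenberg matrices for the same purpose. These works suggested the shape of our ladder. With singleton layers and no lane, the ladder is the entrywise square of a Helmert matrix [7], up to the order of the rows.

## II. Preliminaries

### A. Notation

Logarithms are binary. Asymptotic statements refer to $K\to\infty$, and constants may depend on $\alpha$, $\gamma$ and a fixed error.

We write $M_x$ for row $x$ of $M$, $\mathbf 1_B$ for the indicator row vector of a set $B$, and $\delta_x=\mathbf 1_{\{x\}}$. The entrywise product of vectors is $v\circ u$, and powers of vectors are entrywise. The entrywise power of a matrix is $A^{\diamond\alpha}$, and $A\vee p$ has entries $\max(A_{xy},p)$. The spectral radius is $\rho$.

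### B. Entropy Rates

For a distribution $P$, let $\mathbf H_\alpha(P)=-\beta^{-1}\log\|P\|_\alpha$. Since $\|P\|_\infty\le\|P\|_\alpha\le\|P\|_\infty^\beta$,
$$\mathbf H_\infty\le\mathbf H_\alpha\le\mathbf H_\infty/\beta. \tag{1}$$
Let $H^{(N)}(M)=\frac1N\mathbf H_\alpha(X_1,\dots,X_N)$ for the stationary chain. The rate $\mathbf H_\alpha(M)\in[0,\log K]$ is its limit as $N\to\infty$.

For an irreducible nonnegative matrix $A$, put $r(A)=\rho(A^{\diamond\alpha})^{1/\alpha}$ when $\alpha<\infty$. When $\alpha=\infty$, let $r(A)$ be the largest geometric mean of the entries along a cycle. By [11] and [6],
$$\mathbf H_\alpha(M)=-\beta^{-1}\log r(M). \tag{2}$$

**Lemma 1** (Collatz–Wielandt Formula). *The number $r(A)$ is the least $s$ for which some positive vector $u$ satisfies $\|A_x\circ u\|_\alpha\le su_x$ for all $x$. Consequently, $r$ is monotone and homogeneous, and it is at least the geometric mean along any cycle.*

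*Proof.* For finite $\alpha$ the condition reads $A^{\diamond\alpha}u^\alpha\le s^\alpha u^\alpha$, and the claim is part of the Perron–Frobenius theorem. For $\alpha=\infty$, multiplying the inequalities along a cycle gives $r(A)\le s$. To attain $s=r(A)$, let $u_x$ be the largest product of entries of $A/r(A)$ along a possibly empty path from $x$. □

### C. Le Cam's Method

Suppose the laws of $n$ samples from two chains are at total variation distance less than $1/3$. If an estimator has error $\Delta$ on both chains, then their target values differ by at most $2\Delta$. Otherwise, the event that the estimate is within $\Delta$ of the first target would have probability at least $2/3$ under one law and at most $1/3$ under the other.

### D. Spectral Gap and Mixing

Without reversibility, a constant gap still gives mixing in $O(K)$ steps. Bounds of this kind appear in [9], and we include a short proof.

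**Lemma 2.** *We have $\mathcal G_\gamma\subseteq\mathcal D_t$ for some $t=O(K)$.*

*Proof.* Let $\Pi$ be the matrix whose rows all equal the stationary distribution, and let $A=M-\Pi$. Then $A^t=M^t-\Pi$, and the eigenvalues $z_1,\dots,z_K$ of $A$ have modulus at most $1-\gamma$. For $t\ge K$, Newton interpolation and the Cayley–Hamilton theorem give
$$A^t=\sum_{k=0}^{K-1}c_k\,(A-z_1I)\cdots(A-z_kI),$$
where $c_k$ is the sum of the $\binom tk$ monomials of degree $t-k$ in $z_1,\dots,z_{k+1}$. In the maximum row-sum norm, $\|A-z_iI\|\le3$. Hence
$$\|A^t\|\le\sum_{k<K}\binom tk(1-\gamma)^{t-k}3^k\le(6/\gamma)^K(1-\gamma/2)^t.$$
This is at most $1/(4K)$ for a suitable $t=O(K)$. □

## III. Results and Proofs

### A. Distance between Sample Paths

We use Lemma 3 of [10] in the following normalization.

**Lemma 3.** *Let $M,M'$ have stationary distributions $\pi,\pi'$. The laws of $n$ stationary samples are at total variation distance at most*
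$$d_{TV}(\pi,\pi')+n\sum_x\pi_x\,d_{TV}(M_x,M'_x).$$

*Proof.* Couple the initial states optimally, and couple each transition optimally while the paths agree. The first disagreement occurs at any given transition with probability at most $\sum_x\pi_xd_{TV}(M_x,M'_x)$. □

### B. Construction of the Hard Chains

Take integers $a\ge2$, $\ell\ge1$ and $b\ge2$. Put $L=a+\ell$ and assume $Lb\le K/2$. Split the states into a lane $y_1,\dots,y_\ell$ and layers $V_1,\dots,V_L$ of sizes
$$|V_1|=K-(L-1)b,\qquad |V_k|=b\quad(2\le k\le a),\qquad |V_k|=b-1\quad(a<k\le L).$$
Let $S_k=V_1\cup\dots\cup V_k$, $W_k=|S_k|$ and $j_k=\max(k-a,0)$. Then $W_k+j_k=K-(L-k)b$, so the numbers
$$d_k=\frac{K-j_k}{W_k}=1+\frac{(L-k)b}{W_k}$$
decrease to $d_L=1$.

Let $U$ be the uniform distribution on $V_1$, and fix a state $x^*\in V_a$. For $0\le\theta\le1/K$, put $\nu=(1-\theta)U+\theta\delta_{x^*}$. Define row vectors $R_0=0$ and
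$$R_k=\frac{d_{k+1}}{d_k}\mathbf 1_{S_{k+1}}+\frac{[k\ge a]}{d_k}\,\delta_{y_1}\quad(1\le k<L),\qquad R_L=\mathbf 1_{S_L}+\delta_{y_1}-\nu,$$
where $[k\ge a]$ is $1$ if $k\ge a$ and $0$ otherwise. The matrix $M_\theta$ has the following rows:

- each state of $V_k$ has row $(R_k-R_{k-1})/|V_k|$;
- $y_i$ has row $\delta_{y_{i+1}}$ for $i<\ell$;
- $y_\ell$ has row $\nu$.

In particular, $\mathbf 1_{S_k}M_\theta=R_k$.

**Lemma 4.** *The matrix $M_\theta$ is stochastic, and every transition from a layer state has probability at most $1/(b-1)$.*

*Proof.* Since $j_{k+1}-j_k=[k\ge a]$, the entries of $R_k$ sum to $(K-j_k)/d_k=W_k$ for $1\le k<L$. Those of $R_L$ sum to $W_L$. So every row of $M_\theta$ sums to one. Both claims now follow if we show that, entrywise,
$$0\le R_1\le\dots\le R_L\le1.$$

For $2\le k<L$, the layer sizes give
$$\frac{d_{k-1}d_{k+1}}{d_k^2}=\begin{cases}\dfrac1{1-b^2/W_k^2},&k<a,\\[2ex]\dfrac{1-1/K}{1-1/W_k-b(b-1)/W_k^2},&k=a,\\[2ex]\dfrac{1-1/(K-j_k)^2}{1-(b-1)^2/W_k^2},&k>a.\end{cases}$$
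Each expression is at least one, because $W_k\le K-j_k$ and $b\ge2$. Thus $d_{k+1}/d_k$ is nondecreasing. The sequence $[k\ge a]/d_k$ is also nondecreasing, and it is at most one. This proves $R_1\le\dots\le R_{L-1}$, and also $R_{L-1}\le R_L$ on the lane.

On $S_L$ we need every entry of $\nu$ to be at most $1-1/d_{L-1}$. The entries of $\nu$ are at most $2/K$, while $1-1/d_{L-1}=b/(W_{L-1}+b)\ge2/K$. □

### C. The Spectral Gap Is One

**Lemma 5.** *For all $0\le\theta\le1/K$ and $t\ge a+2\ell$, we have $M_\theta\in\mathcal E_t$.*

*Proof.* Consider the probability vectors
$$\mu_k=\frac1K\Big(d_k\mathbf 1_{S_k}+\sum_{i=1}^{j_k}\delta_{y_i}\Big),\qquad1\le k\le L.$$
For $k<L$ we have $j_k<\ell$, so
$$K\mu_kM_\theta=d_kR_k+\sum_{i=1}^{j_k}\delta_{y_{i+1}}=K\mu_{k+1}.$$
The vector $\mu_L$ is uniform. It is stationary, because $R_L+\sum_{i=2}^\ell\delta_{y_i}+\nu$ is the all-ones vector.

Let $F_s$ be the linear space of row vectors $v$ for which $vM_\theta^s$ is constant. These spaces increase with $s$, and every $\mu_k$ lies in $F_{L-1}$. States in one layer have equal rows. So for $s\ge1$, if $\mathbf 1_{V_k}\in F_s$ then $\delta_x\in F_s$ for every $x\in V_k$.

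For $k\le a$, the vector $\mu_k$ is a multiple of $\mathbf 1_{S_k}$. Taking differences gives $\delta_x\in F_{L-1}$ for all $x\in S_a$, and hence $\nu\in F_{L-1}$. It follows that every $\delta_{y_i}$ lies in $F_{L+\ell-1}$.

Subtracting the lane terms from $\mu_k$ now shows that every $\mathbf 1_{S_k}$ lies in $F_{L+\ell-1}$. Therefore so does every $\delta_x$. Since $L+\ell=a+2\ell$, the lemma follows. □

### D. Entropy Rates and Lower Bounds

**Lemma 6** (Entropy Separation). *For every $N$ and every $0<\theta\le1/K$,*
$$H^{(N)}(M_0)\ge\frac aL\Big(1-\frac{\ell+1}N\Big)\log(b-1),\qquad H^{(N)}(M_\theta)\le\frac1\beta\Big(\frac1\ell+\frac2N\Big)\log\frac K\theta .$$

*Proof.* Under $M_0$ the lane exits to $V_1$, and each step climbs at most one layer. The lane is entered only from layers $V_k$ with $k\ge a$. So consecutive passages along the lane are separated by at least $a$ layer states.

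Consider a path of $N$ states with positive probability. Suppose its first $N-1$ positions contain $m$ layer states and $k$ complete or partial passages. Then $m\ge(k-1)a$ and $N-1\le m+k\ell$, which give $m\ge\frac aL(N-1-\ell)$. By Lemma 4 the path has probability at most $(b-1)^{-m}$. The first bound follows from (1).

Under $M_\theta$, the step $x^*\to y_1$ has probability $1/(bd_a)=W_a/(bK)\ge1/K$. So the product along the cycle $y_1\to\dots\to y_\ell\to x^*\to y_1$ is at least $\theta/K$. The path that follows this cycle has probability at least $K^{-1}(\theta/K)^{N/\ell+1}$. The second bound follows from (1). □

The chains $M_0$ and $M_\theta$ have the same uniform stationary distribution. Their rows differ only at $y_\ell$, by $\theta$ in total variation, and at each state of $V_L$, by $\theta/|V_L|$. Take $\theta=1/(nK)$. By Lemma 3, the laws of $n$ samples are at distance at most $2/K^2<1/3$. Le Cam's method and Lemma 6, with $N\to\infty$, give the following.

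**Corollary 1.** *If $t\ge a+2\ell$ and some estimator has error $\Delta$ on $\mathcal E_t$ from $n$ samples, then*
$$2\Delta\ge\frac aL\log(b-1)-\frac{\log(nK^2)}{\beta\ell}. \tag{3}$$

#### 1) Constant error: Theorems 1(a) and 2(a)

Put $\eta=2^{-8\Delta-4}$. For $2/\eta\le t\le K$, choose
$$a=\ell=\lfloor\eta t\rfloor,\qquad b=\lfloor K/(4\ell)\rfloor.$$
Then $\ell\ge2$, $3\ell\le t$ and $Lb\le K/2$. Also $b-1\ge K/(8\eta t)$, that is,
$$\log(b-1)\ge\log(2K/t)+8\Delta. \tag{4}$$
By (3),
$$\log(nK^2)\ge\tfrac12\beta\ell\log(2K/t)\ge\tfrac14\beta\eta\,t\log(2K/t).$$

The function $t\log(2K/t)$ is concave, so on $[t_0,K]$ it is at least $\min\{t_0\log(2K/t_0),K\}$. For a large constant $t_0$ and large $K$, the term $\log K^2$ can therefore be absorbed. This gives $\log n=\Omega(t\log(2K/t))$. Taking $t=K$ gives the lower bound of Theorem 1(a).

#### 2) Large error: Theorem 1(b)

We may assume that $Q$ exceeds a large constant, since otherwise the lower bound is trivial for large $C$. Choose
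$$\ell=\lceil\log n\rceil,\qquad q=\lceil\log Q\rceil,\qquad a=(q-1)\ell,\qquad b=\lfloor K/(2q\ell)\rfloor.$$
Then $Q/(16\log Q)\le b-1\le Q$, $Lb\le K/2$ and $a+2\ell\le K$. Since $n\ge K$, inequality (3) gives
$$2\Delta\ge(1-1/q)\log(b-1)-3/\beta\ge\log Q-\log\log Q-5-3/\beta.$$

#### 3) Exact exponents: Theorem 2(b) and (c)

Here we let the lane leak, so that it can be longer than the mixing time. Let $b=\lfloor K/t\rfloor$, and let $\ell$ be an integer with $\beta\ell\ge1$ and $4t\ell\le b$.

Split all states into layers $V_1,\dots,V_t$, with $|V_k|=b$ for $k\ge2$. Define $S_k$, $W_k$ and $U$ as before. Now put
$$R_0=0,\qquad R_k=\frac{W_k}{W_{k+1}}\mathbf 1_{S_{k+1}}\quad(1\le k<t),\qquad R_t=\mathbf 1_{S_t}.$$
Let $B_0=U$, and let $B_k=(R_k-R_{k-1})/|V_k|$ for $1\le k\le t$. The ratios $W_k/W_{k+1}$ increase. So each $B_k$ is a distribution on $S_{\min(k+1,t)}$, constant on layers, with entries at most $1/b$.

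Let $B$ be the matrix with row $B_k$ at each state of $V_k$. It maps the uniform distribution on $S_k$ to the uniform distribution on $S_{\min(k+1,t)}$. By linearity, $B_kB^{t-1}$ is uniform for every $0\le k\le t$.

Choose a lane $y_1,\dots,y_\ell$ inside $V_t$. For $0\le\theta\le1/2$, obtain $P_\theta$ from $B$ by replacing the lane rows:

- $y_i$ gets row $\frac12\delta_{y_{i+1}}+\frac12U$ for $i<\ell$;
- $y_\ell$ gets row $\theta\delta_{y_1}+(1-\theta)U$.

**Lemma 7.** *Put $e_t=1+\beta(t-1)$ and $s=b^{-e_t/(\ell+t-1)}$. Then:*

*(i) $P_\theta\in\mathcal D_t$;*

*(ii) $r(P_0)\le(\ell+2)s$ and $r(P_\theta)\ge\theta^{1/\ell}/2$;*

*(iii) for $\theta=b/(8(n+b))$, the laws of $n$ samples from $P_0$ and $P_\theta$ are at distance at most $1/4$.*

*Proof.* (i) Each row of $P_\theta$ dominates $\frac12B_k$ for some $k$. Draw $Y_1$ from $B_k$ and continue according to $B$, so that $Y_t$ is uniform. Given their layers, $Y_1,\dots,Y_t$ are independent and uniform within those layers. So for every $y$, the probability that $Y_t=y$ and $Y_1,\dots,Y_{t-1}$ avoid the lane is at least $(1-t\ell/b)/K\ge1/(2K)$. The rows of $P_\theta$ and $B$ agree off the lane, which proves (i).

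(ii) The bound on $r(P_\theta)$ comes from the cycle along the lane. For $P_0$, put $g=sb^\beta$. Then $g\ge1$ because $\beta\ell\ge1$, and $s^\ell g^{t-1}=1/b$. Define $u_x=g^{k-1}$ for non-lane states $x\in V_k$, and $u_{y_i}=g^{-1}s^{i-\ell}$.

On the lane, $u$ lies between $g^{-1}$ and $u_{y_1}=bsg^{t-2}$. Also $\|B_k\|_\alpha\le b^{-\beta}$, and $B_k$ charges the lane only when $k\ge t-1$. Separating the lane coordinates gives
$$\|B_k\circ u\|_\alpha\le b^{-\beta}g^k+[k\ge t-1]\,\ell sg^{t-2}\le(\ell+1)sg^{k-1}\qquad(0\le k\le t).$$
This handles the non-lane rows. At $y_i$, the step along the lane contributes at most $su_{y_i}$, and the step according to $U=B_0$ contributes at most $(\ell+1)sg^{-1}\le(\ell+1)su_{y_i}$. Now apply Lemma 1.

(iii) Let $\pi$ and $\pi'$ be stationary for $P_0$ and $P_\theta$. We have $\pi_{y_1}\le1/b$ and $\pi_{y_{i+1}}\le\pi_{y_i}/2+1/b$, so $\pi_{y_\ell}\le2/b$. By (i), $P_\theta^t$ contracts total variation by a factor $3/4$. Hence
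$$d_{TV}(\pi,\pi')\le4\,d_{TV}(\pi,\pi P_\theta^t)\le4t\,d_{TV}(\pi,\pi P_\theta)\le8t\theta/b.$$
Lemma 3 bounds the distance between the samples by $2\theta(n+4t)/b\le1/4$. □

By Le Cam's method and (2), error $\Delta$ on $\mathcal D_t$ from $n$ samples requires
$$\log(8+8n/b)\ge\frac\ell{\ell+t}\,e_t\log b-2\beta\ell\Delta-\ell\log(2\ell+4). \tag{5}$$
Let $t\le K^{o(1)}$, and take $\ell=\lceil\xi t\rceil$ for a fixed $\xi>0$. Then $4t\ell\le b$ for large $K$, and $\log b\sim\log K$. Since $e_t\ge\beta t$, the last term of (5) is $o(e_t\log K)$.

For fixed $\Delta$ and any $\xi\ge1/\beta$, we obtain
$$\log n\ge(1-o(1))\Big(1+\frac\xi{1+\xi}e_t\Big)\log K.$$
Since $\xi$ can be arbitrarily large, the lower bound in (b) follows.

For (c), we have $2\Delta=c\log K$ and $e_t\sim\beta t$, and $\beta\ell\ge1$ holds eventually. The right side of (5) equals $\big(\frac\xi{1+\xi}-c\xi+o(1)\big)\beta t\log K$. Choosing $\xi=c^{-1/2}-1$ gives the coefficient $(1-\sqrt c)^2$.

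### E. Upper Bounds

Let $M\in\mathcal D_t$, and write $H=\mathbf H_\alpha(M)$ and $r=r(M)=2^{-\beta H}$. By Lemma 1, choose $u$ with $\min_xu_x=1$ and $\|M_x\circ u\|_\alpha\le ru_x$ for all $x$. Hölder's inequality gives, for every set $V$ of states,
$$\sum_{y\in V}M_{xy}u_y\le|V|^\beta ru_x. \tag{6}$$
The sensitivity of the rate to rare transitions is controlled by
$$\Gamma=\|u\|_\alpha/r\le K\max_xu_x,$$
where the inequality uses $r\ge K^{-\beta}$.

**Lemma 8** (Range of the Perron Vector). *The following bounds hold:*

*(i) $\Gamma\le4K(K2^{-H})^{\beta(t-1)}$;*

*(ii) $\Gamma\le4K^2\binom{K+t}t$;*

*(iii) $\log\Gamma=O\big((K(H+1)+t)2^{-H}+\log K\big)$.*

*Proof.* Start the chain at a state $X_0=x_0$ with $u_{x_0}=1$.

(i) Minkowski's inequality, followed by (6) for the set of all states, gives
$$\frac{\|u\|_\alpha}{4K}\le\|(M^t)_{x_0}\circ u\|_\alpha\le r\,(M^{t-1}u)_{x_0}\le r(K^\beta r)^{t-1}.$$

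(ii) With probability at least $1/(4K)$, the state $X_t$ maximizes $u$. On this event, list the times $1\le s_1<\dots<s_k\le t$ at which $u$ sets a strict record along the path, and the corresponding states $x_1,\dots,x_k$. The set of these states determines their order. So there are at most $\sum_k\binom tk\binom Kk=\binom{K+t}t$ possible lists.

Just before time $s_i$, the value of $u$ is at most $u_{x_{i-1}}$. By (6), the step to $x_i$ then has conditional probability at most $u_{x_{i-1}}/u_{x_i}$. The product telescopes, so each list has probability at most $1/\max u$. Thus $\max u\le4K\binom{K+t}t$.

(iii) We construct a function that increases with $u$ but grows slowly in expectation. Call $f(x)=\lfloor\beta^{-1}\log u_x\rfloor$ the *height* of $x$, and let $h$ be the largest height. Put
$$z_j=2^{1-H}\,|\{x:f(x)=j\}|,\qquad\kappa=2^{\beta/4},\qquad c_0=\sum_{q\ge0}(q+1)\kappa^{-q}.$$
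By (6), a state of height $i$ moves to height $i+q$ with probability at most $z_{i+q}^\beta\kappa^{-4q}$.

Call a height $j$ *crowded* if $z_j^\beta>1/c_0$. Define
$$\psi_i=\min\Big\{\kappa-1,\ \min_{j\text{ crowded}}2^{-H}z_j^{-\beta}\kappa^{|i-j|}\Big\},\qquad g_i=\prod_{k=0}^i(1+\psi_k),\qquad g_{-1}=1.$$
Since $\psi_{k+1}\le\kappa\psi_k$ and $1+\psi_k\le\kappa$,
$$g_{i+q}-g_{i-1}=\sum_{k=i}^{i+q}\psi_kg_{k-1}\le(q+1)\kappa^{2q}\psi_ig_{i-1}\qquad(q\ge0).$$
At heights below $i$, the value of $g$ is at most $g_{i-1}$. So for a state $x$ of height $i$,
$$\sum_yM_{xy}g_{f(y)}\le g_{i-1}\Big(1+\sum_{q\ge0}(q+1)\kappa^{-2q}\psi_iz_{i+q}^\beta\Big).$$
The product $\psi_iz_{i+q}^\beta$ is at most $2^{-H}\kappa^q$ if $i+q$ is crowded, and at most $\psi_i/c_0$ otherwise. The right side is therefore at most
$$g_{i-1}(1+\psi_i+c_02^{-H})\le g_i(1+c_02^{-H}).$$
Iterating for $t$ steps from $x_0$ gives $g_h/(4K)\le g_0(1+c_02^{-H})^t$. Hence
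$$\log g_h=O(t2^{-H}+\log K).$$

It remains to compare $g_h$ with $h$. A crowded height $j$ can force $\psi_i<\kappa-1$ only if $\kappa^{|i-j|}<2^Hz_j^\beta$. Since $z_j>c_0^{-1/\beta}$, this happens for $O((H+1)z_j)$ values of $i$. As $\sum_jz_j=2K2^{-H}$, all but $O(K(H+1)2^{-H})$ factors of $g_h$ equal $\kappa$. Thus
$$h=O\big((K(H+1)+t)2^{-H}+\log K\big).$$
Finally, $\Gamma\le K2^{\beta(h+1)}$. □

**Lemma 9** (Plug-in Estimator with a Floor). *Fix $\epsilon>0$. Let $\mathcal C\subseteq\mathcal D_t$, $w\ge0$ and $G\ge1$. For $M\in\mathcal C$, put $\sigma=1-w/H$ if $H>w$, and $\sigma=0$ otherwise. If $K^{1-\sigma}\Gamma^\sigma\le G$ for every $M\in\mathcal C$, then*
$$n^*(\mathcal C,w/2+\epsilon)=O(tKG\log K).$$

*Proof.* Let $\eta\in(0,1/2)$ be a small constant depending on $\epsilon$ and $\alpha$, and put $p=\eta/G$. By Hölder's inequality,
$$\|M_x\circ u^\sigma\|_\alpha\le\|M_x\circ u\|_\alpha^\sigma\|M_x\|_\alpha^{1-\sigma}\le r^\sigma u_x^\sigma,\qquad\|u^\sigma\|_\alpha\le K^{1-\sigma}(r\Gamma)^\sigma\le Gr^\sigma.$$
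Since $u_x\ge1$, Lemma 1 applied with the vector $u^\sigma$ gives
$$r\le r(M\vee p)\le(1+\eta)r^\sigma\le(1+\eta)2^{\beta w}r. \tag{7}$$

Let $m=\lceil C_\eta G\log K\rceil$ with $C_\eta$ large. Let row $x$ of $\hat M$ be the empirical distribution of the first $m$ transitions from $x$. On an infinite trajectory these transitions are independent with law $M_x$, by the strong Markov property (see [3]). Chernoff's bound [4] gives
$$\Pr\big[|\hat M_{xy}-M_{xy}|>\eta\max(M_{xy},p)\big]\le2e^{-\eta^2pm/3}.$$
By a union bound, with probability at least $5/6$,
$$(1-\eta)(M\vee p)\le\hat M\vee p\le(1+\eta)(M\vee p).$$
On this event, (7) shows that $r(\hat M\vee p)/r$ lies between $1-\eta$ and $(1+\eta)^22^{\beta w}$. So for small enough $\eta$, the estimate
$$\hat H=\frac w2-\frac1\beta\log r(\hat M\vee p)$$
is within $w/2+\epsilon$ of $H$.

Each block of $t$ steps ends at a given state with conditional probability at least $1/(4K)$. So $8Km$ blocks visit every state at least $m$ times, except with probability at most $Ke^{-m/4}\le1/6$. Thus $8Kmt+2$ samples suffice. □

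We now obtain the upper bounds in Theorems 1 and 2. The proof of Lemma 9 shows that they hold from any initial state.

*Theorems 1(a) and 2(a).* Take $w=0$ and use Lemma 8(ii). For $t\le K$ we have $\log\binom{K+t}t\le t\log(2eK/t)$ and $\log K=O(t\log(2K/t))$, which gives Theorem 2(a). Lemma 2 and $\binom{K+t}t\le2^{K+t}$ give Theorem 1(a).

*Theorem 1(b).* Take $\epsilon=1$ and $w\ge1$, and let $t=O(K)$ be given by Lemma 2. If $H>w$, then
$$\sigma(H+1)2^{-H}\le2(H-w)2^{-H}\le2^{1-w}.$$
By Lemmas 8(iii) and 9, there is a constant $C_1\ge1$, independent of $w$, such that
$$\log n^*(\mathcal G_\gamma,w/2+1)\le C_1(K2^{-w}+\log K).$$
For $w=\log(2C_1Q)$ and $n\ge K^{2C_1}$, the right side is at most $\log n$.

*Theorem 2(b).* Take $w=0$. Lemma 8(i) allows $G=4K^{1+\beta(t-1)}$, so $O(tK^{2+\beta(t-1)}\log K)$ samples suffice.

*Theorem 2(c).* Take $\epsilon=1$ and $w=c\log K-2$. If $H>w$, the AM–GM inequality gives
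$$\sigma(\log K-H)=\log K+w-H-\frac{w\log K}H\le\big(\sqrt{\log K}-\sqrt w\big)^2.$$
So Lemma 8(i) allows $\log G=\log(4K)+(1+o(1))(1-\sqrt c)^2\beta t\log K$. Since $t\to\infty$, the second term dominates. This completes the proofs of Theorems 1 and 2. □

### F. Lower Bounds for Finite-Sample Entropy

To prove Theorem 3, use the parameters of Section III-D1 and $\theta=1/(nK)$. The two sample laws are still at distance less than $1/3$. Since $a=\ell\ge2$ and $N\ge t\ge3\ell$, Lemma 6 gives
$$H^{(N)}(M_0)\ge\tfrac14\log(b-1),\qquad H^{(N)}(M_\theta)\le\frac2{\beta\ell}\log(nK^2).$$
By Le Cam's method and (4), error $\Delta$ requires
$$\log(nK^2)\ge\tfrac18\beta\ell\log(2K/t).$$
For a large enough $t_0$, the term $\log K^2$ is absorbed as before, and $\log n=\Omega(t\log(2K/t))$. □

## IV. Conclusions

For chains with a constant spectral gap and no rare states, estimating the Rényi entropy rate of any order above one takes $2^{\Theta(K)}$ samples. Under the $t$-step Doeblin condition, polynomially many samples suffice exactly when $t$ stays bounded, and the degree is $2+(t-1)(1-1/\alpha)$. We have not determined the constant in the exponent of Theorem 1(a), or whether the $\log\log$ term in Theorem 1(b) is necessary.
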